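# Asymptotically Tight Efficiency Bounds for Submodular Task Assignment with Missing Communication Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu, Brown and Li gave a distributed greedy algorithm for assigning agents to tasks with nondecreasing submodular utilities of curvature $\kappa$. Its efficiency ratio is $1/(1+\kappa)$, provided that any two agents with a common admissible task can communicate. We determine what can be achieved without this condition. Suppose that the agents admissible to each task can be covered by $k$ cliques of the communication graph, and that each agent knows only the utilities of its own admissible tasks. We prove that no algorithm guarantees an expected efficiency ratio above $1-\kappa+\kappa\sqrt{2/k}$, even with shared randomness, unlimited computation and unlimited communication along the existing links. Up to $O(\kappa\log k/k)$, this bound is attained by an asynchronous algorithm that makes about $\sqrt{2k}$ greedy passes and then randomizes. The best deterministic ratio is exactly $1-\kappa+\kappa/k$. For weapon-target utilities of unrestricted curvature, the best randomized ratio is $(2-o(1))/\sqrt{k}$ as $k\to\infty$.

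## 1 Introduction

In the multi-agent task assignment problem, each agent chooses one of its admissible tasks. Each task earns a submodular function of the set of agents that choose it, and the goal is to maximize the total. Examples include satellites choosing locations to observe and weapons choosing targets. Qu, Brown and Li [1] showed that an asynchronous distributed greedy algorithm obtains a $1/(1+\kappa)$ fraction of the optimum, where $\kappa$ is the curvature of the utilities.

Their result requires the agents admissible to a task to form a clique of the communication graph. This can fail when radio range is short or when agents belong to separate fleets. They propose other communication structures as a direction for future work. The difficulty is that an agent can know a task's entire utility function and still not know what the other agents will do, because it cannot see their alternatives.

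In this paper, we allow the agents of each task to be spread over $k$ cliques, so that [1] is the case $k=1$. Our main result is that the best worst-case expected efficiency ratio is

$$1-\kappa+\kappa\left(\sqrt{\frac2k}-O\Big(\frac{\log k}{k}\Big)\right).$$

The impossibility bound holds for all algorithms with local information. The matching algorithm repeats the procedure of [1] with modified marginal utilities, and its guarantee does not depend on the numbers of agents and tasks.

Two further results explain the form of this answer. Deterministic algorithms achieve exactly $1-\kappa+\kappa/k$, so the square root requires randomization. Weapon-target utilities have leading constant $2$ in place of $\sqrt2$, so the sharp impossibility bound requires a different family of submodular functions. We construct this family from graphs of large girth.

### *1.1 Related Work*

The closest work studies greedy selection on an incomplete information graph. Gharesifard and Smith [3] bound its efficiency by graph parameters. Grimsman et al. [4] prove the guarantee $1/(1+\alpha^*)$, where $\alpha^*$ is the fractional clique cover number of the whole graph, and leave open whether other decision rules do better. These papers allow nonseparable objectives and use one sequential pass. We use several passes, our parameter is measured separately at each task, and our impossibility result does not restrict the decision rule. Related work treats equilibria under local information [5], instance-dependent guarantees [6] and consensus methods on connected graphs [7].

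Several ingredients come from earlier work. Separating and reweighting the additive part of a utility is the method of [8,9]. Modified greedy rules with ratio $1-\kappa/2$ are known for resource allocation games [10]. Sampling from an oversized greedy solution is used in consistent submodular maximization [11,12]. A quadratic profile with a tangent line, which underlies one block of our hard function, appears in the hard instances of [12,13]. Decoys and large girth are familiar from distributed lower bounds [14], and our way of gluing blocks is modeled on Hrushovski's predimension construction [15]. The deterministic bound uses Ramsey's theorem in the manner of [16].

## 2 Problem Formulation and Preliminaries

### *2.1 Problem Formulation*

Let $\mathcal A$ be a set of $N$ agents and $\mathcal T$ a finite set of tasks. Agent $a$ has a nonempty admissible set $\mathcal T_a\subset\mathcal T$. Write $\mathcal A_\tau=\{a:\tau\in\mathcal T_a\}$. Task $\tau$ has a utility $U_\tau:2^{\mathcal A_\tau}\to\mathbb R$. An assignment profile $\Pi$ gives each agent at most one admissible task, and has utility

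$$U(\Pi)=\sum_{\tau\in\mathcal T}U_\tau(A_\tau(\Pi)),$$

where $A_\tau(\Pi)$ is the set of agents assigned to $\tau$. Let $\Pi^*$ be an optimal profile. The *efficiency ratio* of a random profile $\Pi$ is $\mathbb E\,U(\Pi)/U(\Pi^*)$.

The agents are the vertices of an undirected communication graph $G$.

**Assumption 1**

- ***Local information:*** *Agent $a$ knows $\mathcal A$, $\mathcal T$, $G$, an integer $k\ge1$, its set $\mathcal T_a$, and the pair $(\mathcal A_\tau,U_\tau)$ for each $\tau\in\mathcal T_a$.*
- ***Communication graph:*** *Messages travel only along edges of $G$. Each set $\mathcal A_\tau$ can be partitioned into at most $k$ cliques of $G$.*

An *algorithm* is any procedure that respects Assumption 1. It may use shared randomness and any amount of computation and communication. Our impossibility results hold even when all agents are active at all times.

### *2.2 Submodular Utility Function*

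For a set function $g$, write $g(a\mid A)=g(A\cup\{a\})-g(A)$.

**Assumption 2** *Each $U_\tau$ is nondecreasing and submodular, with $U_\tau(\emptyset)=0$. Its curvature [2] is at most $\kappa\in[0,1]$, that is,*

$$\ell_{a,\tau}:=U_\tau(a\mid \mathcal A_\tau\setminus\{a\})\ge(1-\kappa)U_\tau(\{a\})\qquad\forall a\in\mathcal A_\tau .$$

Following [8], define $g_\tau(A)=U_\tau(A)-\sum_{a\in A}\ell_{a,\tau}$. This function is again nondecreasing and submodular, with $g_\tau(\emptyset)=0$. Summing over tasks gives $U(\Pi)=g(\Pi)+\ell(\Pi)$. Subadditivity gives $\ell(\Pi)\ge(1-\kappa)U(\Pi)$. Hence, for $\rho\in[0,1]$,

$$\rho\, g(\Pi^*)+\ell(\Pi^*)\ge(1-\kappa+\kappa\rho)\,U(\Pi^*).\tag{1}$$

We also use the multilinear extension [17]. Let $g$ be nondecreasing and submodular on a set $R$. For $y\in[0,1]^R$, put $F(y)=\mathbb E\,g(Y)$, where $Y$ contains each $a$ independently with probability $y_a$. The derivatives $\partial_aF$ are nonnegative and nonincreasing in $y$. Taking expectations in $g(S)\le g(Y)+\sum_{a\in S}g(a\mid Y)$ gives

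$$g(S)\le F(y)+\sum_{a\in S}(1-y_a)\,\partial_aF(y)\qquad\forall S\subset R.\tag{2}$$

### *2.3 Distributed Greedy Algorithm*

In the algorithm of [1], an active agent preselects a task of largest marginal utility. Among the agents that preselect the same task, one commits and the others try again. Inactive agents only receive messages.

**Assumption 3** *Every agent is active at least once in any $W$ consecutive time steps. The activation times are independent of the algorithm's random choices.*

**Theorem 1** ([1, Thm. 2]) *Under Assumptions 1–3 with $k=1$, the distributed greedy algorithm stops within $WN$ steps and has efficiency ratio at least $1/(1+\kappa)$.*

## 3 The Optimal Efficiency Ratio

### *3.1 Repeated Distributed Greedy Algorithm*

In our algorithm, each agent makes $m$ *reservations*, one per pass, and finally implements one of them. Earlier reservations lower the marginal utility of a task, so later passes explore alternatives. The parameters are $m$, a number $L>0$ and a probability vector $(p_1,\dots,p_m)$.

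---

**Algorithm 1** Repeated Distributed Greedy Algorithm

Agent $a$ starts with $s=1$. It performs the following whenever it is active and all its neighbors have made at least $s-1$ reservations in earlier time steps.

1. **Preliminary selection.** Let $S_{a,\tau}$ consist of those among $a$ and its neighbors that reserved $\tau$ in an earlier time step. Preselect a task $\tau\in\mathcal T_a$ maximizing
$$\frac{g_\tau(a\mid S_{a,\tau})}{L+m}+p_s\,\ell_{a,\tau}.$$
2. **Conflict resolution.** If a neighbor with a smaller index preselects the same task in this time step, wait for the next activation.
3. **Reservation.** Otherwise reserve this task, call it $\tau_{a,s}$, inform the neighbors, and increase $s$ by one.

After $m$ reservations, draw $s$ from the distribution $p$, independently of the other agents. Select $\tau_{a,s}$ and terminate.

---

The algorithm evaluates only the utilities of admissible tasks. It sends only task names to neighbors, and it does not need to know the clique partitions.

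We use two parameter choices.

**(P1)** For any $k$, take $m=1$, $L=k$ and $p_1=1$.

**(P2)** For $k\ge3$, put $\xi=\sqrt{2k}$ and $\beta=\ln(1+\xi)$. Take

$$m=\lfloor\xi-\beta\rfloor,\qquad L=\frac{\xi(\xi+1)}2,\qquad q_s=\frac\beta k+\frac{m+1-s}{L}.$$

Let $p_s=q_s$ for $s\ge2$, and give the remaining probability to $p_1$.

**Theorem 2** *Consider the instances satisfying Assumptions 1–3.*

*(a) With (P1) or (P2), Algorithm 1 stops within $mWN$ steps and has efficiency ratio at least $1-\kappa+\kappa\rho$, where $\rho=m/(L+m)$. For (P1), $\rho=1/(k+1)$. For (P2),*

$$\rho\ge\sqrt{\frac2k}-\frac{4+\ln(1+\sqrt{2k})}{k}.\tag{3}$$

*(b) Let $k\ge2$, $\kappa\in[0,1]$ and $\varepsilon>0$. Every algorithm has efficiency ratio at most*

$$1-\kappa+\kappa\sqrt{\frac2k}+\varepsilon$$

*on some instance in which $G$ is a disjoint union of cliques and every utility has curvature exactly $\kappa$.*

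**Remark 1** Appendix A shows that the best deterministic ratio is $1-\kappa+\kappa/k$. For $k=200$ and $\kappa=1$, this is $0.005$. Algorithm 1 guarantees $16/226>0.07$, and no algorithm can guarantee more than $0.1$.

**Remark 2** If messages may be relayed, each connected component can simulate Algorithm 1 as if it were a clique. The ratio in (a) then holds whenever at most $k$ components meet each $\mathcal A_\tau$. In the instances of (b), this component count equals the independence number and the fractional clique cover number of $G[\mathcal A_\tau]$. The optimal ratio therefore obeys the same bounds under each of these definitions of $k$.

### *3.2 Proof of Theorem 2*

#### *3.2.1 Proof of the bound*

We need two lemmas. The first checks the parameters.

**Lemma 1** *For (P2), we have $m\ge1$, $\sum_sq_s\le1$, and inequality (3). In particular, $p_s\ge q_s$ for every $s$.*

**Proof** Since $\xi\ge\sqrt6$, both $\beta\ge1$ and $\xi-\beta\ge1$ hold. Put $u=\beta/\xi$. Then $m\le\xi(1-u)$ and

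$$\frac{\beta}{\xi+1}=u-\frac{\beta}{\xi(\xi+1)}\ge u-u^2.$$

It follows that

$$\sum_sq_s=\frac{2m\beta}{\xi^2}+\frac{m(m+1)}{\xi(\xi+1)}\le2u(1-u)+(1-u)(1-u+u^2)=1-u^3.$$

Finally,

$$\frac m{L+m}\ge\frac{\xi-\beta-1}{L+\xi}=\frac2\xi\Big(1-\frac{\beta+4}{\xi+3}\Big)\ge\frac2\xi-\frac{\beta+4}k.\qquad\square$$

The second lemma bounds two losses together: duplication between cliques, and reservations that are not implemented.

**Lemma 2** *Let $g$ be nondecreasing and submodular, with $g(\emptyset)=0$. Let $R^1\subset\dots\subset R^m=R$, and let $s(a)$ be the first $s$ with $a\in R^s$. Suppose $X\subset R$ contains each $a$ independently, with probability at least $p_{s(a)}$. Under (P1) or (P2), every partition of $R$ into possibly empty sets $Q_1,\dots,Q_k$ satisfies*

$$\sum_{i=1}^kg(Q_i)+\sum_{s=1}^mg(R^s)\le(L+m)\,\mathbb E\,g(X).$$

**Proof** Under (P1), $X=R$ and the claim follows from monotonicity. Consider (P2), and write $\Gamma=\sum_ig(Q_i)$, $t=\beta/k$ and $\varphi(u)=F(u\mathbf 1)$. Lemma 1 implies $t<1$.

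Summing (2) over the sets $Q_i$ gives

$$\Gamma\le k\varphi(u)+(1-u)\varphi'(u).$$

Thus $(1-u)^{-k}(\Gamma/k-\varphi(u))$ is nonincreasing on $[0,1)$. As $\varphi(0)=0$,

$$\varphi(t)\ge\big(1-(1-t)^k\big)\frac\Gamma k\ge(1-e^{-\beta})\frac\Gamma k=\frac\Gamma L.\tag{4}$$

Next let $y_a=q_{s(a)}$. Summing (2) over the sets $R^s$ gives

$$\begin{aligned}
\sum_sg(R^s)&\le mF(y)+\sum_{a\in R}(m+1-s(a))\,\partial_aF(y)\\
&=mF(y)+L\sum_{a\in R}(y_a-t)\,\partial_aF(y)\\
&\le mF(y)+L\big(F(y)-\varphi(t)\big).
\end{aligned}\tag{5}$$

The last step integrates the gradient along the segment from $t\mathbf1$ to $y$, on which each derivative is at least its value at $y$. Combining (4), (5) and $F(y)\le\mathbb E\,g(X)$ proves the lemma. □

**Proof of Theorem 2(a)** An unfinished agent with the fewest reservations may proceed whenever it is active. In a time step with at least one preselection, the preselecting agent of smallest index succeeds. So a reservation is made in every $W$ steps until all $mN$ have been made.

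Fix the activation times. The reservations are then deterministic. Let $R^s_\tau$ be the set of agents that reserve $\tau$ in passes $1,\dots,s$. Let $\gamma_{a,s}$ be the value of $g_\tau(a\mid S_{a,\tau})$ when $a$ reserves $\tau=\tau_{a,s}$. Partition $R^m_\tau$ into cliques $Q_{\tau,1},\dots,Q_{\tau,k}$. We use two facts.

(i) While $a$ is in pass $s$, no neighbor can make its $(s+1)$th reservation. Hence $S_{a,\tau}\subset R^s_\tau$ for every $\tau$.

(ii) Within a clique, reservations of $\tau$ occur at distinct times, and each sees all the earlier ones. By submodularity and telescoping, their values $\gamma_{a,s}$ sum to at most $g_\tau(Q_{\tau,i})$.

We may assume that $\Pi^*$ assigns a task $\tau_a^*$ to every agent. The preselection rule and (i) give

$$\frac{\gamma_{a,s}}{L+m}+p_s\ell_{a,\tau_{a,s}}\ge\frac{g_{\tau_a^*}(a\mid R^s_{\tau_a^*})}{L+m}+p_s\ell_{a,\tau_a^*}.$$

Sum this over $a$ and $s$. Use (ii) on the left, and use $\sum_{a\in O}g_\tau(a\mid R)\ge g_\tau(O)-g_\tau(R)$ on the right. For the output $\Pi$, we obtain

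$$\frac1{L+m}\sum_\tau\Big[\sum_ig_\tau(Q_{\tau,i})+\sum_sg_\tau(R^s_\tau)\Big]+\mathbb E\,\ell(\Pi)\ge\rho\,g(\Pi^*)+\ell(\Pi^*).$$

By Lemma 2 with $X=A_\tau(\Pi)$, the left side is at most $\mathbb E\,U(\Pi)$. Inequality (1) and Lemma 1 finish the proof. □

#### *3.2.2 Proof of the tightness of the bound*

We construct teams that cannot communicate with one another. At each task, the non-additive utility has a common part of value $C$ that can be earned only once. Beyond this part, each team has one agent worth $r$, while its other useful agents are worth only $1$. The identity of the valuable agent depends on private information of the other teams. The main difficulty is to arrange this with a single submodular function that every team at the task knows in full.

Set

$$r=\lceil\sqrt{2k}\,\rceil,\qquad C=\frac{r(r-1)}2+1.$$

We have $(r-\sqrt{2k})^2\le r-2$, because both sides vanish for $k=2$ and $r\ge3$ otherwise. Rearranging gives

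$$\frac{C+k}{kr}\le\sqrt{\frac2k}.\tag{6}$$

The next lemma, proved in Appendix B, supplies the function. A *flag* is a pair $(B,z)$ consisting of a block $B$ and a point $z\in B$.

**Lemma 3** *For every $n\ge k$, there are a finite set $Z$ of points and a family of $n$-element blocks, with each point in exactly $n$ blocks, that have the following property. On the set $E$ of flags there is a nondecreasing submodular function $f$ such that:*

*(a) $f(\emptyset)=0$ and $f(\{e\})=r$ for all $e\in E$.*

*(b) If $B_1,\dots,B_k$ are distinct blocks containing $z$, then $f(\{(B_1,z),\dots,(B_k,z)\})=kr$.*

*(c) If the block of every flag in $X$ contains $z$, and exactly $h$ flags of $X$ have point $z$, then $f(X)\le C+|X|+rh$.*

**The instance.** Fix a large integer $P$ and put $d=Pn$. There is one team for each $v\in\{1,\dots,k\}^d$, consisting of $d+|E|-n$ agents with fixed names. The graph $G$ is the disjoint union of the cliques on the teams.

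There is one task for each axis-parallel line of this grid. Thus each task involves $k$ teams, each team has $d$ tasks, and two teams share at most one task. Divide the tasks of each team into $P$ fixed groups of size $n$. The rest of the instance is random.

1. Independently for each task $\tau$, choose a uniform point $z_\tau$. Give its $k$ teams distinct blocks $B_{\tau,v}\ni z_\tau$, uniformly at random.
2. Independently for each team, split its agents uniformly into $|E|-n$ *decoys* and $P$ *crews* of size $n$, one crew per group of tasks.
3. Independently match each crew to its group by a uniform bijection. The member of team $v$ matched to $\tau$ is its *designated agent* $a_{\tau,v}$.
4. Independently for each $\tau$ and $v\in\tau$, choose an injection $\iota_{\tau,v}$ from $E$ into team $v$. It is uniform subject to three conditions:
   - the flags of $B_{\tau,v}$ go to the crew for $\tau$;
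   - the flag $(B_{\tau,v},z_\tau)$ goes to $a_{\tau,v}$;
   - all other flags go to decoys.

Let $\mathcal A_\tau$ be the union of the images of the $k$ injections at $\tau$, and define

$$U_\tau(A)=\kappa\, f\Big(\bigcup_{v\in\tau}\iota_{\tau,v}^{-1}(A)\Big)+(1-\kappa)\,r|A|.$$

This function is nondecreasing and submodular, and every singleton has value $r$. Each flag is represented by $k\ge2$ agents, so $\ell_{a,\tau}=(1-\kappa)r$ and the curvature is exactly $\kappa$. Every agent has an admissible task, and each $\mathcal A_\tau$ meets $k$ cliques.

Everything team $v$ can learn is determined by the injections $\iota_{\tau,w}$ with $v,w\in\tau$. Call these injections, together with the split of team $v$ in step 2, the *view* of $v$.

**Lemma 4** *Conditional on the view of a team, its matchings in step 3 are uniform.*

**Proof** Fix the team $v$. Conditional on step 1, the choices made for different teams are independent. Their law is invariant under permuting the agents within any team. A team $w\ne v$ contributes at most one injection to the view, and by this invariance that injection is uniform among all injections from $E$ into team $w$. These injections are therefore jointly independent of step 1 and of all choices made for $v$. We may disregard them.

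Now condition only on the split and the matchings of $v$. Every point lies in $n$ blocks, so the pairs $(B_{\tau,v},z_\tau)$ for the tasks of $v$ are independent uniform flags. Thus $B_{\tau,v}$ is a uniform block, and the designated agent occupies a uniform position in it.

Consequently, the injections $\iota_{\tau,v}$ are independent, and each has the following law: choose a uniform block, map its flags to the crew by a uniform bijection, and map the remaining flags to the decoys by a uniform bijection. This law does not depend on the matchings, which proves the lemma. □

**Proof of Theorem 2(b)** Fix the random bits of the algorithm, including the shared ones. The selections of a team are then a function of its view. A crew member can select only a task of its own group. By Lemma 4, it selects the task for which it is designated with probability at most $1/n$.

Let $N_0=dk^d$ be the total number of crew members. There are $N_0/k$ tasks and at most $N_0|E|/d$ decoys. Each decoy adds at most $r$ to the utility. The crew members selecting $\tau$ represent flags whose blocks contain $z_\tau$, and such a flag has point $z_\tau$ only if its agent is designated for $\tau$. Lemma 3(c) therefore gives

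$$\mathbb E\,U(\Pi)\le\kappa\Big(\frac{CN_0}k+N_0+\frac{rN_0}n\Big)+(1-\kappa)rN_0+\frac{rN_0|E|}d.$$

The same bound holds after averaging over the random bits. Hence it holds for some fixed instance, with the expectation taken over those bits alone.

In every instance, sending each crew member to its designated task earns $rN_0$, by Lemma 3(b). The efficiency ratio on the fixed instance is thus at most

$$1-\kappa+\kappa\,\frac{C+k}{kr}+\frac1n+\frac{|E|}{Pn}.$$

Choose $n$ large, then $P$ large, and apply (6). □

## 4 Case Study

The simulations in [1] use weapon-target utilities,

$$U_\tau(A)=V_\tau\Big(1-\prod_{a\in A}(1-w_{a,\tau})\Big),$$

where $V_\tau\ge0$ is the value of the target and $w_{a,\tau}$ is a success probability. For this class the square-root law remains, but its constant is larger.

**Theorem 3** *Let $k\ge4$. Under Assumption 1, for weapon-target utilities with arbitrary $w_{a,\tau}\in[0,1]$, the best worst-case efficiency ratio lies between $2\sqrt k/(\sqrt k+2)^2$ and $2/\sqrt k$.*

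**Proof** We first give an algorithm. Put $\eta=2/\sqrt k\le1$, $u(y)=\max\{0,1-y/\eta\}$ and $\Phi(y)=\int_0^yu$. Each component $J$ of $G$ pools its information. It chooses a distribution $(x_{a,\tau})_{\tau\in\mathcal T_a}$ for each of its agents to maximize

$$\sum_\tau V_\tau\Phi(y_{J,\tau}),\qquad y_{J,\tau}=\sum_{a\in J\cap\mathcal A_\tau}w_{a,\tau}x_{a,\tau}.$$

The agents then sample their tasks independently. With $y_\tau=\sum_Jy_{J,\tau}$,

$$\mathbb E\,U(\Pi)\ge\sum_\tau V_\tau(1-e^{-y_\tau})\ge\sum_\tau V_\tau\frac{y_\tau}{1+y_\tau}.\tag{7}$$

Let $y^*_{J,\tau}$ be the corresponding values for $\Pi^*$, and let $U_\tau^*=U_\tau(A_\tau(\Pi^*))$. Then $U_\tau^*\le V_\tau\min\{1,\sum_Jy^*_{J,\tau}\}$. First-order optimality and the monotonicity of $u$ give

$$\sum_{\tau,J}V_\tau u(y_{J,\tau})y_{J,\tau}\ge\sum_{\tau,J}V_\tau u(y_{J,\tau})y^*_{J,\tau}\ge\sum_\tau u(y_\tau)U^*_\tau.$$

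We have $u(y)y\le\min\{y,\eta/4\}$. At most $k$ components meet $\mathcal A_\tau$, and $k\eta/4=1/\eta$. Adding $\sum_\tau(1-u(y_\tau))U_\tau^*$ therefore yields

$$U(\Pi^*)\le\sum_\tau V_\tau\big[\min\{1,y_\tau/\eta\}+\min\{y_\tau,1/\eta\}\big].$$

On the ranges $y\le\eta$, $\eta\le y\le1/\eta$ and $y\ge1/\eta$, the bracket equals $(1+1/\eta)y$, $1+y$ and $1+1/\eta$, respectively. In each case it is at most $\frac{(1+\eta)^2}{\eta}\cdot\frac y{1+y}$. By (7), the efficiency ratio is at least $\eta/(1+\eta)^2=2\sqrt k/(\sqrt k+2)^2$.

For the impossibility bound, let $G$ have no edges and put $d=\lfloor\sqrt k\rfloor$. The agents are $k-1$ decoys and the $N_0$ points of many disjoint copies of $\{1,\dots,k\}^d$. Each axis-parallel line is a task admissible to its points. Each point also has a *special* task, admissible to that point and to the decoys. Set all $V_\tau=w_{a,\tau}=1$, and permute the names of agents and tasks uniformly.

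A point sees $d+1$ tasks with the same form of utility, whose other agents form disjoint sets of size $k-1$. By symmetry, it selects its special task with probability at most $1/(d+1)$. There are $N_0d/k$ lines, so

$$\mathbb E\,U(\Pi)\le N_0\Big(\frac dk+\frac1{d+1}\Big)+k-1\le\frac{2N_0}{\sqrt k}+k-1.$$

The special tasks give $U(\Pi^*)\ge N_0$. Letting $N_0\to\infty$ finishes the proof. □

## 5 Conclusion

When the agents of each task are spread over $k$ cliques, the best efficiency ratio is $1-\kappa+\kappa\sqrt{2/k}$ up to $O(\kappa\log k/k)$. Repeated greedy selection attains this value, so additional computation and communication can improve only the lower-order term. The exact randomized ratio for fixed $k\ge2$ remains open. Our hard instances are large and are not geometric, and it would be useful to know whether disk graphs in a fixed dimension allow a better ratio.

## A The Deterministic Case

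**Theorem 4** *Under Assumptions 1 and 2, the best worst-case efficiency ratio of a deterministic algorithm with unlimited computation is $1-\kappa+\kappa/k$.*

**Proof** Let each component $J$ maximize $g/k+\ell$ over the profiles of its own agents. For $A\subset\mathcal A_\tau$, monotonicity and subadditivity give

$$\frac1k\sum_Jg_\tau(A\cap J)\le g_\tau(A)\le\sum_Jg_\tau(A\cap J).$$

Apply the left inequality to the output and the right one to $\Pi^*$. This gives $U(\Pi)\ge g(\Pi^*)/k+\ell(\Pi^*)$, and (1) proves the guarantee.

For the converse we may assume $k\ge2$. Let $\mathcal A=\{1,\dots,N\}$, let $G$ have no edges, and give every agent a private task of utility zero. There is also one task for each $k$-subset of $\mathcal A$. An instance declares some of these subsets *live*. A live set is admissible exactly to its members and has utility $\kappa\min\{1,|A|\}+(1-\kappa)|A|$. The other subsets are admissible to nobody. An agent's decision depends only on its name and the live sets containing it.

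Color each $(2k-1)$-subset of $\mathcal A$ by $k$ bits. To define bit $i$, write the subset in increasing order as

$$b_1<b_1'<\dots<b_{i-1}<b_{i-1}'<a<b_{i+1}<b_{i+1}'<\dots<b_k<b_k'.$$

Suppose the live sets containing $a$ are the lower set $\{a\}\cup\{b_j:j\ne i\}$ and the upper set $\{a\}\cup\{b_j':j\ne i\}$. Bit $i$ is $1$ if $a$ then selects the upper set, and $0$ otherwise.

Fix $P$. By Ramsey's theorem, for large $N$ there are $k(P+2)$ agents all of whose $(2k-1)$-subsets have the same color. Split them into $k$ consecutive intervals

$$c_j<a_{j,1}<\dots<a_{j,P}<c_j',\qquad j=1,\dots,k.$$

Make each $S_h=\{a_{1,h},\dots,a_{k,h}\}$ live. For each $i$ and $h$, make one more set live:

$$S_{i,h}=\begin{cases}\{a_{i,h}\}\cup\{c_j:j\ne i\}&\text{if bit } i\text{ is }1,\\ \{a_{i,h}\}\cup\{c_j':j\ne i\}&\text{if bit } i\text{ is }0.\end{cases}$$

Agent $a_{i,h}$ belongs to exactly two live sets, and by the coloring it does not select $S_{i,h}$. The $2k$ agents $c_j,c_j'$ add at most $1$ each. Hence

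$$U(\Pi)\le P\big(\kappa+(1-\kappa)k\big)+2k.$$

Assigning each $a_{i,h}$ to $S_{i,h}$ earns $kP$. Letting $P\to\infty$ proves the theorem. □

## B Derivation for Section 3.2.2

We prove Lemma 3. Put $K=nkr$. For every $n\ge2$ there are finite $n$-regular graphs of arbitrarily large girth [18]. Taking a bipartite double cover gives an $n$-regular bipartite graph of girth greater than $4K+2$. Call one side the points $Z$ and the other side the blocks. Identify each block with its set of neighbors.

**One block.** Define $\theta(0)=0$ and $\theta(j)=j(j+1)/2+1$ for $j\ge1$. Then $\theta(r)=C+r$, and $\theta(j)\ge2j$ for every integer $j\ge0$. For subsets $T,Y$ of a block, put $j=\max\{0,r-|T|\}$ and

$$\delta(T,Y)=\begin{cases}\theta(j)&\text{if }Y=\emptyset,\\ j&\text{if }Y=\{z\}\text{ with }z\notin T,\\0&\text{otherwise.}\end{cases}$$

Regard $(T,Y)$ as a subset of two disjoint copies of the block. We claim that $\delta$ is supermodular, and nonincreasing in $T$.

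For $x\notin T$, consider the decrease $\delta(T,Y)-\delta(T\cup\{x\},Y)$. It is zero if $j=0$, if $|Y|\ge2$, or if $Y\cap T\ne\emptyset$. Otherwise it equals

$$\begin{cases}\max\{j,2\}&\text{if }Y=\emptyset,\\ j&\text{if }Y=\{x\},\\1&\text{if }Y=\{z\},\ z\ne x.\end{cases}$$

This decrease is nonnegative and is nonincreasing in both $T$ and $Y$. It remains to consider adding two distinct points $z,z'\notin Y$ to $Y$, for which we need

$$\delta(T,Y)+\delta(T,Y\cup\{z,z'\})\ge\delta(T,Y\cup\{z\})+\delta(T,Y\cup\{z'\}).$$

If $Y\ne\emptyset$, the right side is zero. If $Y=\emptyset$, it is at most $2j\le\theta(j)$. This proves the claim.

**Gluing the blocks.** For $X\subset E$, let $X_B=\{z:(B,z)\in X\}$. For $Y\subset Z$, define

$$\Psi(X,Y)=C|Y|+\sum_B\big[\theta(r)-\delta(X_B,Y\cap B)-C|Y\cap B|\big].$$

By the claim, $\Psi$ is jointly submodular in $(X,Y)$ and nondecreasing in $X$. Set

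$$f(X)=\min\Big\{kr,\ \min_{|Y|\le2K}\Psi(X,Y)\Big\}.$$

For $|Y|\le2K$, the girth condition implies that $Y$ and the blocks meeting it induce a forest. Counting vertices minus edges, its number of components is

$$c(Y)=|Y|-\sum_B\max\{0,|Y\cap B|-1\}.\tag{8}$$

Therefore

$$\Psi(X,Y)=C\,c(Y)+\sum_B\psi_B,\tag{9}$$

where

$$\psi_B=\begin{cases}\theta(r)-\theta(\max\{0,r-|X_B|\})&\text{if }Y\cap B=\emptyset,\\ \min\{r,|X_B|\}&\text{if }Y\cap B=\{z\}\text{ with }z\notin X_B,\\ r&\text{otherwise.}\end{cases}$$

All terms in (9) are nonnegative, and $\Psi(\emptyset,\emptyset)=0$. So $f(\emptyset)=0$. Also, $f$ is nondecreasing, being a minimum of nondecreasing functions.

**Submodularity.** Suppose $|Y|\le2K$ and $\Psi(X,Y)<kr$. Let $b$ be the number of blocks containing at least two points of $Y$. By (9), $c(Y)+b<kr$. By (8),

$$|Y|\le c(Y)+(n-1)b<K.\tag{10}$$

Now take $X,X'\subset E$. If $f(X)=kr$, then $f(X\cup X')\le f(X)$ and $f(X\cap X')\le f(X')$, which gives the submodular inequality. The case $f(X')=kr$ is symmetric. Otherwise, choose minimizers $Y$ and $Y'$ for $X$ and $X'$. By (10), $|Y\cup Y'|\le2K$, so

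$$\begin{aligned}f(X\cup X')+f(X\cap X')&\le\Psi(X\cup X',Y\cup Y')+\Psi(X\cap X',Y\cap Y')\\&\le\Psi(X,Y)+\Psi(X',Y')\\&=f(X)+f(X').\end{aligned}$$

**Property (b).** Let $X=\{(B_1,z),\dots,(B_k,z)\}$ and $|Y|\le2K$. Let $I$ be the set of indices $i$ for which $Y\cap B_i$ is a single point other than $z$. Then $\psi_{B_i}=1$ for $i\in I$. For $i\notin I$ we have $\psi_{B_i}=r$, using $\theta(r)-\theta(r-1)=r$.

If $I\ne\emptyset$, then $z\notin Y$. The blocks $B_i$ with $i\in I$ lie in distinct components of the forest. Indeed, a path between two of them would close through $z$ to a cycle of length at most $2|Y|+2\le4K+2$. Thus $c(Y)\ge|I|$. Since $C+1\ge r$, equation (9) gives

$$\Psi(X,Y)\ge(C+1)|I|+r(k-|I|)\ge kr.$$

Hence $f(X)=kr$.

**Property (a).** Taking $Y=\emptyset$ shows that $f(\{e\})\le r$ for every flag $e$. Since $n\ge k$, every flag belongs to a set as in (b). That set has $k$ elements and value $kr$, so subadditivity forces $f(\{e\})=r$.

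**Property (c).** Take $Y=\{z\}$, so that $c(Y)=1$. A block not containing $z$ has $X_B=\emptyset$ and $\psi_B=0$. A block containing $z$ has $\psi_B=r$ if $z\in X_B$, and $\psi_B\le|X_B|$ otherwise. By (9), $f(X)\le C+|X|+rh$. □
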